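# Growth and Riccati asymptotics of concave operators with resolvent positive derivatives in finite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concave operators with resolvent positive derivatives whose domain contains a translate of the ordering cone. For a semialgebraic cone in finite dimensions, all such operators grow at most quadratically in interior directions if and only if the cone has no isolated extreme ray. On Hermitian matrices of order $n\ge3$, each of them has a unique Riccati principal part $-XGX$, up to an explicit defect which vanishes if $G$ is singular. The latter statement is false for $n=2$.

## 1 Introduction

Newton's method for a Riccati equation converges, under mild conditions, from every stabilizing initial matrix. Damm and Hinrichsen [4] traced this behaviour to three structural properties of the underlying operator $f$. Its domain is invariant under addition of positive elements, it is concave, and its derivatives are resolvent positive (see [8] for a related theory for semigroups). On the real line the third property is void, and $f$ can be any concave function, for instance $2-e^x$. Yet all the matrix operators treated in [4] behave like $-XGX$ for large $X$, with some $G\ge0$. One may therefore ask whether the abstract hypotheses already force this behaviour.

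Several stronger hypotheses are known to force a Riccati structure. Stokes [13] showed, for real symmetric matrices of order $n\ge2$ and under a continuity assumption, that only Riccati differential equations preserve the order in both time directions. For smooth $f$ this means that both $f'_X$ and $-f'_X$ are resolvent positive. The vector fields of affine Markov processes on matrix cones and irreducible symmetric cones have a quadratic part of Riccati form ([2], [3]), and Mayerhofer [9] found that they are more rigid for $n\ge2$ than for $n=1$. In that theory a Lévy–Khintchine representation is available, and quadratic growth is built into it. Representations by Schur complements are known for operator concave functions [10], but they require compatible functions on matrices of all sizes.

Here we use only the one-sided inequalities of [4], on a single space and without differentiability assumptions. For matrices of order $n\ge3$ we obtain a unique $G\ge0$ such that
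$$
-XGX-o(1)\;\le\;t^{-2}f(tX)\;\le\;-XGX+4\lambda_{\min}(GX)\,X+o(1),\qquad t\to\infty,
$$
locally uniformly in $X>0$. The factor $4$ cannot be replaced by a number below $2$. For $n=2$ the growth is still at most quadratic, but $G$ need not exist. As in Gleason's theorem [6], a third dimension is needed to produce a quadratic form.

Section 2 fixes the class of operators. In Section 3 we determine the semialgebraic cones which enforce quadratic growth, and in Section 4 we construct the principal part. Section 5 contains examples, counterexamples and a consequence for the Newton step. A geometric lemma is proved in the Appendix.

## 2 Concave operators with resolvent positive derivatives

Let $V$ be a finite-dimensional Euclidean space, ordered by a closed, solid, pointed convex cone $C$ with dual cone $C^*$. A linear operator $T$ is *resolvent positive* if $(\alpha I-T)^{-1}C\subset C$ for all large $\alpha$. By [12] (see also [4, Prop. 2.5]) this is equivalent to
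$$
h\in C,\quad v\in C^*,\quad\langle h,v\rangle=0\quad\Longrightarrow\quad\langle Th,v\rangle\ge0. \tag{1}
$$

**Definition 2.1** *Let $\emptyset\ne D_+=D_++C\subset V$. We call $f:D_+\to V$ admissible if for every $x\in D_+$ there is a resolvent positive operator $T_x$ with*
$$
f(y)\le f(x)+T_x(y-x)\qquad\text{for all }y\in D_+. \tag{2}
$$

These are the hypotheses (H1)–(H3) of [4], restricted to $D_+$.

If $x$ ranges over a compact subset of $\operatorname{int}C$, then $tx\in D_+$ for all large $t$. Our asymptotic statements are uniform on such subsets, so they are not affected by a translation of the argument. In their proofs we assume $0\in\operatorname{int}D_+$ and write $g=-f$. The letter $c$ denotes positive constants which may change from line to line.

**Lemma 2.2** *Let $f$ be admissible and $0\in\operatorname{int}D_+$.*

(i) *$g$ is convex with respect to the order, and locally Lipschitz, on a neighbourhood of $C$.*

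(ii) *If $x,h\in C$, $v\in C^*$ and $\langle h,v\rangle=0$, then $\langle g(x+h),v\rangle\le\langle g(x),v\rangle$.*

(iii) *The remainder $r(x)=f(0)+T_0x-f(x)$ is convex, takes values in $C$, and vanishes at $0$. In the situation of (ii),*
$$
\langle r(x+h),v\rangle\le\langle r(x),v\rangle+c\|h\|\|v\|. \tag{3}
$$

**Proof:** For small $x_0\in\operatorname{int}C$, the open convex set $-x_0+\operatorname{int}C$ lies between $C$ and $D_+$. On this set each $\langle g,v\rangle$, $v\in C^*$, is convex by (2), which gives (i). For (ii), apply $v$ to $f(x)\le f(x+h)-T_{x+h}h$ and use (1). Part (iii) follows from (2), (i) and (ii). $\square$

## 3 Extreme rays and quadratic growth

Fix $e^*\in\operatorname{int}C^*$, the compact base $K=\{x\in C\mid\langle x,e^*\rangle=1\}$, and a point $e\in K\cap\operatorname{int}C$. An extreme ray is *isolated* if it meets $K$ in an isolated point of the set of extreme points of $K$.

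**Definition 3.1** *A curved arc is a pair of $C^3$ maps $p:J\to K$, $v:J\to C^*$ on an open interval, such that for all $\theta\in J$ and $y\in K$*
$$
p'(\theta)\ne0,\qquad\langle p(\theta),v(\theta)\rangle=0,\qquad\langle y,v(\theta)\rangle\ge\|y-p(\theta)\|^2. \tag{4}
$$
*The points $p(\theta)$ are called arc points.*

The following lemma is proved in the Appendix.

**Lemma 3.2** *If $C$ is semialgebraic and has no isolated extreme ray, then every point of $K\cap\operatorname{int}C$ is a convex combination of arc points.*

**Theorem 3.3** *Let $C$ be semialgebraic.*

(i) *If $C$ has no isolated extreme ray, then every admissible $f$ satisfies $\|f(tx)\|=O(t^2)$ as $t\to\infty$, uniformly for $x$ in compact subsets of $\operatorname{int}C$.*

(ii) *Otherwise, for every increasing $\omega:[1,\infty)\to\mathbb R$ there are a smooth admissible $f:V\to V$ and $x\in\operatorname{int}C$ with $\|f(tx)\|\ge\omega(t)$ for all $t\ge1$.*

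Part (i) covers the semidefinite cones of order $n\ge2$, the Lorentz cones of dimension at least three, and finite products of these. Part (ii) covers all polyhedral cones.

**Proof:** (i) Put $\mu(x)=\langle r(x),e^*\rangle$. This function is convex, nonnegative and comparable to $\|r(x)\|$, and $\mu(0)=0$. It suffices to bound $\mu(tx)$ for $x$ in a compact set $Q\subset K\cap\operatorname{int}C$.

By Lemma 3.2, a relative neighbourhood of $Q$ lies in the convex hull of finitely many arc points $p_1,\dots,p_N$. Since $(a+b)x=be+a\big(x+\frac ba(x-e)\big)$, there is $\varepsilon\in(0,1)$ such that
$$
\mu(tx)\le\max_i\mu(be+ap_i)\qquad\text{for }x\in Q,\quad 0\le t\le a,\quad 0<b\le\varepsilon a. \tag{5}
$$
Below, $(p,v)$ is an arc with $p(\theta_*)=p_i$, and $\theta$ stays in a small compact interval around $\theta_*$.

*Step 1: a cubic bound near the ray through $e$.* Let $Q_0\subset\operatorname{int}C$ be a compact neighbourhood of $e$ in $K$, and set
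$$
M(t)=\max\{\mu(sx)\mid x\in Q_0,\ 0\le s\le t\}.
$$
Then $\mu(be+z)\le M(2b)$ whenever $\|z\|/b$ is small enough. Write
$$
be+ap(\theta)=\big(be+a(p(\theta)-p(\theta+\varphi))\big)+ap(\theta+\varphi).
$$
By (3) there is $\delta>0$ such that, for $0<b\le a$ and $|\varphi|\le\delta b/a$,
$$
\langle r(be+ap(\theta)),v(\theta+\varphi)\rangle\le c\,(M(2b)+a). \tag{6}
$$
For small $\varphi$ and $y\in K$, (4) gives
$$
\langle y,v(\theta)+v(\theta+\varphi)\rangle\ge\tfrac12\|p(\theta)-p(\theta+\varphi)\|^2\ge\varphi^2/c .
$$
Adding (6) for $\varphi=0$ and $\varphi=\delta b/a$, we find
$$
\mu(be+ap(\theta))\le c\,(a/b)^2(M(2b)+a).
$$
Now use (5) with $Q=Q_0$ and $b=\sqrt a/2$. The locally bounded function $m(a)=M(a)/a^3$ satisfies $m(a)\le ca^{-1/2}m(\sqrt a)+c/a$ for large $a$. Hence
$$
M(a)\le ca^3\qquad(a\ge1). \tag{7}
$$

*Step 2: doubling the scale.* For $k\ge1$ let
$$
\eta_k=2^{-k/10},\qquad\varphi_k=\eta_k^4,\qquad b_k=\eta_k^{-3},\qquad a_k=2^k\prod_{j=1}^{k-1}(1-\eta_j).
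$$
Then $a_k$ is comparable to $2^k=\eta_k^{-10}$. Put $x_k(\theta)=b_ke+a_kp(\theta)$ and $\mu_k(\theta)=\mu(x_k(\theta))$. Fix a large $k$ and abbreviate $\eta=\eta_k$, $\varphi=\varphi_k$. By Taylor's formula,
$$
x_{k+1}(\theta)=(1-\eta)x_k(\theta-\varphi)+z+(1-\eta)a_kp(\theta+\varphi),
$$
where $z=(b_{k+1}-(1-\eta)b_k)e+O(\eta^{-2})$. The coefficient of $e$ is comparable to $\eta^{-3}$, so (7) yields $\eta\,\mu(z/\eta)\le c\eta^{-11}$. From (3) and the convexity of $r$ we obtain
$$
\langle r(x_{k+1}(\theta)),v(\theta+\varphi)\rangle\le\langle r(x_k(\theta-\varphi)),v(\theta+\varphi)\rangle+c\eta^{-11}. \tag{8}
$$

To evaluate both sides, let $j\in\{k,k+1\}$ and write $r(x_j(\theta))=\mu_j(\theta)y$ with $y\in K$. By (4), (6) and (7),
$$
\mu_j(\theta)\|y-p(\theta)\|^2\le\mu_j(\theta)\langle y,v(\theta)\rangle\le c\eta^{-10}.
$$
For $|\psi|\le2\varphi$ we have
$$
\langle y,v(\theta+\psi)\rangle=\langle p(\theta),v(\theta+\psi)\rangle+\langle y,v(\theta)\rangle+\langle y-p(\theta),v(\theta+\psi)-v(\theta)\rangle .
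$$
By (4), the first term is $\kappa(\theta)\psi^2+O(\varphi^3)$, where $\kappa=\frac12\langle p,v''\rangle\ge\|p'\|^2>0$ is a $C^1$ function. The modulus of the last term is at most $c(\eta\varphi^2+\|y-p(\theta)\|^2/\eta)$. Therefore
$$
\langle r(x_j(\theta)),v(\theta+\psi)\rangle=\mu_j(\theta)\big(\kappa(\theta)\psi^2+O(\eta\varphi^2)\big)+O(\eta^{-11}).
$$
Insert this in (8), with $\psi=\varphi$ on the left and with base point $\theta-\varphi$ and $\psi=2\varphi$ on the right. Since $\eta^{-11}/\varphi^2=4^k\eta$, we get
$$
\mu_{k+1}(\theta)\le4(1+c\eta_k)\,\mu_k(\theta-\varphi_k)+c\,4^k\eta_k .
$$
Let $m_k$ be the maximum of $4^{-k}\mu_k(\theta)$ over $|\theta-\theta_*|\le\sum_{j\ge k}\varphi_j$. Then $m_{k+1}\le(1+c\eta_k)m_k+c\eta_k$. As $\sum\eta_k<\infty$, the sequence $(m_k)$ is bounded. Thus $\mu(b_ke+a_kp_i)\le ca_k^2$, and (5) with $a_{k-1}<t\le a_k$ proves (i).

(ii) Let $p$ be an isolated extreme point of $K$. It does not belong to the convex hull of the closure of the other extreme points. Hence some linear functional $\ell$ is positive at $p$ and nonpositive at all other extreme points. Choose a smooth convex function $\Psi$ vanishing on $(-\infty,0]$, and set
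$$
f(x)=e-x-\Psi(\ell(x))\,p .
$$
This operator is concave. It suffices to check (1) for extreme points $h$ of $K$. If $\langle h,v\rangle=0$, then
$$
\langle f'_xh,v\rangle=-\Psi'(\ell(x))\,\ell(h)\,\langle p,v\rangle,
$$
which is zero for $h=p$ and nonnegative otherwise. So $f$ is admissible. Finally take $x\in\operatorname{int}C$ with $\ell(x)=1$, and let $\Psi$ grow sufficiently fast. $\square$

The operator in (ii) has $f(0)>0$ and $f'_0=-I$. It therefore satisfies all hypotheses of the convergence theorem [4, Thm. 4.2].

## 4 The principal part of a matrix operator

Let $V=\mathcal H^n$ be the space of Hermitian matrices over $\mathbb K=\mathbb R$ or $\mathbb C$, ordered by the semidefinite cone $\mathcal H^n_+$. We write $A[v]=v^*Av$ and $\mathcal L_A(H)=A^*H+HA$. For $G,X\ge0$, let $\lambda_{\min}(GX)$ be the smallest eigenvalue of $GX$, or equivalently of $X^{1/2}GX^{1/2}$. It vanishes if $G$ or $X$ is singular.

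**Theorem 4.1** *Let $n\ge3$ and let $f$ be admissible. There is a unique $G\in\mathcal H_+^n$ with the following property. For every compact set $Q$ of positive definite matrices and every $\varepsilon>0$,*
$$
-\varepsilon I\;\le\;t^{-2}f(tX)+XGX\;\le\;4\lambda_{\min}(GX)\,X+\varepsilon I \tag{9}
$$
*holds for all $X\in Q$ once $t$ is sufficiently large.*

We prepare the proof by three lemmas. Lemma 2.2 (ii) now reads
$$
H\ge0,\quad Hv=0\quad\Longrightarrow\quad g(X+H)[v]\le g(X)[v]. \tag{10}
$$
Put $g^t(X)=t^{-2}g(tX)$. By Theorem 3.3 the convex maps $g^t$, $t\ge1$, are locally uniformly bounded on $\operatorname{int}\mathcal H^n_+$. They are therefore relatively compact for locally uniform convergence [11, Thm. 10.9].

Let $\Gamma$ be the set of their limit points as $t\to\infty$. It is compact and invariant under $\gamma\mapsto\gamma^s$ for $s>0$. Every $\gamma\in\Gamma$ is convex and satisfies (10), and $\gamma\ge0$ by Lemma 2.2 (iii).

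**Lemma 4.2** *Each $\gamma\in\Gamma$ extends to $\mathcal H^n_+$ by $\gamma(X)=\lim_{\varepsilon\downarrow0}\gamma((1-\varepsilon)X+\varepsilon Y)$, independently of $Y>0$. The extension is convex, nonnegative and satisfies (10). Moreover:*

(i) *$\gamma(X)[x]\le c\|Xx\|^2$ for all $X\ge0$ and $x\in\mathbb K^n$. In particular, $Xx=0$ implies $\gamma(X)x=0$.*

(ii) *If $\gamma_j\to\gamma$ in $\Gamma$ and $X_j\to X$ in $\mathcal H^n_+$, then $\gamma(X)[x]\le\liminf\gamma_j(X_j)[x]$.*

**Proof:** The maps in $\Gamma$ are uniformly bounded on $\{Y\mid\frac12I\le Y\le\frac32I\}$. Let $y,w$ be orthonormal, $t\ge1$ and $\varepsilon=\pm1/(4t)$. The matrix
$$
I+tyy^*-t(y-\varepsilon w)(y-\varepsilon w)^*
$$
belongs to this set, and $w+\varepsilon y$ is orthogonal to $y-\varepsilon w$. So (10) gives $\gamma(I+tyy^*)[w+\varepsilon y]\le c$. Adding over both signs, we get $\gamma(I+tyy^*)[w]\le c$ and $\gamma(I+tyy^*)[y]\le ct^2$.

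Applied to $\gamma^s$, this shows $\operatorname{tr}\gamma(sI+ayy^*)\le ca^2$ for $0<s\le a$. By convexity,
$$
\operatorname{tr}\gamma(X)\le c(\operatorname{tr}X)^2\qquad(X>0).
$$
The limit defining the extension is the closure of the convex function $\gamma(\cdot)[x]$, by [11, Thm. 7.5]. It is finite, and it inherits the trace bound, convexity, nonnegativity and (10). In particular $\gamma(0)=0$.

(i) If $Xx=0$, then $\gamma(X)[x]\le\gamma(0)[x]=0$. Otherwise let $Z=Xxx^*X/X[x]$. Then $Z\le X$ and $Zx=Xx$, so
$$
\gamma(X)[x]\le\gamma(Z)[x]. \tag{11}
$$
By the first case $\gamma(Z)$ is a multiple of the rank one matrix $Z$. The trace bound now gives $\gamma(Z)\le cZ^2$, and (i) follows.

(ii) In the inequality $\gamma_j((1-\varepsilon)X_j+\varepsilon I)\le(1-\varepsilon)\gamma_j(X_j)+\varepsilon\gamma_j(I)$, let $j\to\infty$ and then $\varepsilon\to0$. $\square$

**Lemma 4.3** *For every $\gamma\in\Gamma$ there is $G_\gamma\ge0$ such that $\gamma(X)\le XG_\gamma X$ for all $X\ge0$, and such that for singular $X\ge0$ the matrices $\gamma^s(X)$ increase to $XG_\gamma X$ as $s\downarrow0$.*

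**Proof:** We first show that
$$
0\le X\le Y,\quad Y\text{ singular},\quad Xx=Yy\quad\Longrightarrow\quad\gamma(Y)[y]\le\gamma(X)[x]. \tag{12}
$$
Let $u\in\ker Y$ be a unit vector. It is annihilated by $X$, $\gamma(X)$ and $\gamma(Y)$, so we may assume $x,y\perp u$. Put
$$
Y_\varepsilon=X+(I-\varepsilon ux^*)(Y-X)(I-\varepsilon xu^*).
$$
Then $Y_\varepsilon-X\ge0$ annihilates $u+\varepsilon x$. By (10),
$$
\gamma(Y_\varepsilon)[u+\varepsilon x]\le\gamma(X)[u+\varepsilon x]=\varepsilon^2\gamma(X)[x].
$$
On the other hand,
$$
Y_\varepsilon(u+\varepsilon x-\varepsilon y)=\varepsilon(Xx-Yy)+O(\varepsilon^2)=O(\varepsilon^2),
$$
so $\gamma(Y_\varepsilon)[u+\varepsilon x-\varepsilon y]=O(\varepsilon^4)$ by Lemma 4.2 (i). The triangle inequality for the seminorm $\gamma(Y_\varepsilon)[\cdot]^{1/2}$ gives
$$
\gamma(Y_\varepsilon)[y]^{1/2}\le\gamma(X)[x]^{1/2}+O(\varepsilon).
$$
Now (12) follows from Lemma 4.2 (ii). In particular, $\gamma^s(X)$ is nonincreasing in $s$ for singular $X$.

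Define
$$
q(w)=\sup\{\gamma(X)[x]\mid X\ge0,\ Xx=w\}\le c\|w\|^2 .
$$
Let $W$ be a hyperplane with orthogonal projection $P$, and put $Q_W=\lim_{s\downarrow0}\gamma^s(P)$. We claim that $q(w)=Q_W[w]$ for $w\in W$. Since $\gamma^s(P)[w]=\gamma(sP)[w/s]$, we have $Q_W[w]\le q(w)$.

Conversely, let $Xx=w\ne0$. The matrix $Z$ in (11) has range $\mathbb Kw$, say $Zw=\tau w$ with $\tau>0$. As $Z(x-w/\tau)=0$, we have $\gamma(Z)[x]=\gamma(Z)[w]/\tau^2$. By (12), applied to $sP\le Z+sP$,
$$
\gamma(Z+sP)[w]/(\tau+s)^2\le\gamma(sP)[w/s]\le Q_W[w].
$$
Letting $s\downarrow0$ and using Lemma 4.2 (ii), we get $\gamma(X)[x]\le Q_W[w]$. This proves the claim.

Since $n\ge3$, any two vectors lie in a hyperplane. Hence $(q(w)+\|w\|^2)^{1/2}$ is a norm satisfying the parallelogram law. By the theorem of Jordan and von Neumann [7], $q(w)=G_\gamma[w]$ for some $G_\gamma\ge0$. The definition of $q$ gives $\gamma^s(X)\le XG_\gamma X$ for all $s>0$.

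If $X$ is singular, then $X\le aP$ for some hyperplane projection $P$ and some $a>0$. By (12),
$$
\gamma^s(X)[x]\ge\gamma^{as}(P)[Xx],
$$
and the right side tends to $q(Xx)$ as $s\downarrow0$. $\square$

The next lemma excludes an oscillation of the principal part between different scales.

**Lemma 4.4** *The matrix $G_\gamma$ does not depend on $\gamma\in\Gamma$.*

**Proof:** Let $\bar g(X)=\int U^*g(UXU^*)U\,dU$ be the average over the unitary group (the orthogonal group if $\mathbb K=\mathbb R$). This map is equivariant and locally Lipschitz, and it satisfies (10). By symmetry,
$$
\bar g(\operatorname{diag}(a,bI_{n-1}))=\operatorname{diag}(\alpha(a,b),\beta(a,b)I_{n-1}).
$$
The function $\alpha$ is nonincreasing in $b$ by (10), and $\beta\ge-c(1+a+b)$ by Lemma 2.2 (iii). For $\gamma\in\Gamma$ define $\alpha_\gamma,\beta_\gamma$ in the same way, and put $m_\gamma=\frac1n\operatorname{tr}G_\gamma$. Lemma 4.3 gives
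$$
\alpha_\gamma(a,b)\le m_\gamma a^2,\qquad\beta_\gamma(a,b)\le m_\gamma b^2. \tag{13}
$$

Fix $\tau\ge1$. We evaluate $\alpha,\beta$ along the curve $D(s)=\tau\operatorname{diag}(s^2,sI_{n-1})$, $s\ge2$, and denote derivatives in $s$ by a dot. The matrix
$$
H=\dot D(s)+\tau\sqrt{2s}\,(e_1e_2^*+e_2e_1^*)
$$
is nonnegative and annihilates $v=e_1-\sqrt{2s}\,e_2$. With
$$
U_\varepsilon=\exp\Big(\varepsilon\,\frac{\sqrt{2s}}{s^2-s}\,(e_2e_1^*-e_1e_2^*)\Big)
$$
we have $D(s)+\varepsilon H=U_\varepsilon D(s+\varepsilon)U_\varepsilon^*+O(\varepsilon^2)$. Hence
$$
\bar g(D(s)+\varepsilon H)=U_\varepsilon\,\bar g(D(s+\varepsilon))\,U_\varepsilon^*+O(\varepsilon^2).
$$
Comparing first order terms in (10), we obtain for almost every $s$
$$
\dot\alpha+2s\dot\beta\le\frac{4(\alpha-\beta)}{s-1}.
$$
The locally Lipschitz function
$$
E_\tau(s)=\frac{\alpha+2s\beta}{\tau^2(s-1)^4}
$$
therefore satisfies
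$$
\dot E_\tau(s)\le-\frac{6(s+1)\beta}{\tau^2(s-1)^5}\le\frac{c_0}{\tau s^2},
$$
with $c_0$ independent of $\tau$. So $E_\tau(s)+c_0/(\tau s)$ is nonincreasing.

Fix $s\ge2$ and $b>0$. For large $t$, the number $\sigma=\sqrt{t/\tau}$ satisfies $\sigma\ge s$ and $\tau\sigma\le bt$. Then
$$
\alpha(t,bt)\le\alpha(\tau\sigma^2,\tau\sigma)\le\tau^2(\sigma-1)^4\Big(E_\tau(s)+\frac{c_0}{\tau s}\Big)+c\tau\sigma^3.
$$
Dividing by $t^2=\tau^2\sigma^4$, we see that every $\tilde\gamma\in\Gamma$ satisfies $\alpha_{\tilde\gamma}(1,b)\le E_\tau(s)+c_0/(\tau s)$. Now let $\tau\to\infty$ along a sequence with $g^\tau\to\gamma$. By (13),
$$
\alpha_{\tilde\gamma}(1,b)\le m_\gamma\,\frac{s^4+2s^3}{(s-1)^4}.
$$
Letting $s\to\infty$ and then $b\downarrow0$, dominated convergence gives $\int\tilde\gamma(yy^*)[y]\,dy\le m_\gamma$, where the integral is the mean over unit vectors. Replace $\tilde\gamma$ by $\tilde\gamma^\varepsilon$ and let $\varepsilon\downarrow0$. Lemma 4.3 yields $m_{\tilde\gamma}\le m_\gamma$. By symmetry, $\operatorname{tr}G_\gamma$ is constant on $\Gamma$.

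For invertible $S$, the operator $X\mapsto S^{-1}f(SXS^*)(S^*)^{-1}$ is admissible too, and its matrices from Lemma 4.3 are the $S^*G_\gamma S$. Hence $\operatorname{tr}(G_\gamma SS^*)$ is independent of $\gamma$. The matrices $SS^*$ span $\mathcal H^n$, so the lemma follows. $\square$

**Proof of Theorem 4.1:** Let $G$ be the common value of the $G_\gamma$. By compactness it suffices to show that, for each $\gamma\in\Gamma$, the defect $\delta(X)=XGX-\gamma(X)\ge0$ satisfies $\delta(X)\le4\lambda_{\min}(GX)X$. Choose $t_j\to\infty$ with $\gamma^{t_j}\to\gamma_\infty\in\Gamma$.

If $X$ is singular, Lemmas 4.2 (ii) and 4.3 give
$$
\gamma_\infty^s(X)[x]\le\liminf_j\gamma^{st_j}(X)[x]\le\gamma(X)[x].
$$
As $s\downarrow0$, the left side tends to $(XGX)[x]$. Thus every element of $\Gamma$ equals $XGX$ on singular matrices.

Now let $X>0$ and $v\ne0$. Let $P$ be the projection onto $v^\perp$, and put $Y_j=X+t_jP$ and $N_j=Y_j^{-1}\delta(Y_j)Y_j^{-1}$. Since $0\le N_j\le G$, we may assume $N_j\to N$. From $Y_j/t_j\to P$ and Lemma 4.2 (ii) we obtain
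$$
PNP=\lim t_j^{-2}\delta(Y_j)\le PGP-\gamma_\infty(P)=0.
$$
Hence $N=\kappa vv^*\le G$ for some $\kappa\ge0$. Since $Y_jv=Xv$, (10) implies
$$
\delta(X)[v]\le\delta(Y_j)[v]=N_j[Xv]\longrightarrow\kappa\,X[v]^2.
$$
Together with $\kappa|v^*u|^2\le G[u]$, this gives $\delta(X)[v]\,|v^*u|^2\le G[u]\,X[v]^2$ for all $u,v$. In terms of $\Delta=X^{-1/2}\delta(X)X^{-1/2}$,
$$
\Delta[v]\,|v^*u|^2\le(X^{1/2}GX^{1/2})[u]\,\|v\|^4\qquad\text{for all }u,v.
$$
Take for $u$ a unit eigenvector of $X^{1/2}GX^{1/2}$ for $\lambda=\lambda_{\min}(GX)$, and take $v=u\pm w$ with a unit vector $w\perp u$. Averaging over both signs gives $\Delta[u]+\Delta[w]\le4\lambda$. So the trace of $\Delta\ge0$ on every plane containing $u$ is at most $4\lambda$. Therefore $\Delta\le4\lambda I$, which proves (9).

Finally, (9) forces $\gamma(yy^*)=G[y]\,yy^*$ for all $y$, so $G$ is unique. $\square$

**Corollary 4.5** *If the matrix $G$ in Theorem 4.1 is singular, then for every $X>0$*
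$$
t^{-2}f(tX)\to-XGX\qquad\text{and}\qquad t^{-1}T_{tX}\to-\mathcal L_{GX}\qquad(t\to\infty).
$$

**Proof:** The first limit is (9). Applying (2) to the points $tX$ and $t(X\pm\varepsilon H)$, we deduce
$$
\pm\big(t^{-1}T_{tX}(H)+\mathcal L_{GX}(H)\big)\ge-\varepsilon HGH-o(1).
$$
Let $t\to\infty$ and then $\varepsilon\to0$. $\square$

## 5 Examples and an application to Newton's method

### 5.1 Operators from control and realization theory

The stochastic Riccati operator of [4, §5.2] is the sum of an affine map and $-S(X)Q(X)^{-1}S(X)^*$, where
$$
S(X)=A_0^*XB_0+XB+S_0,\qquad Q(X)=B_0^*XB_0+Q_0,\qquad Q_0>0.
$$
If the columns of $N$ form a basis of $\ker B_0$, then $Q(tX)^{-1}\to N(N^*Q_0N)^{-1}N^*$ for $X>0$. Hence
$$
G=BN(N^*Q_0N)^{-1}N^*B^*,
$$
with $G=0$ if $B_0$ is injective. Thus $G$ records the noise-free inputs. For the $L^2$-sensitivity operator of [4, §5.3], $G$ is the Gramian $\hat B$. In both cases $t^{-2}f(tX)\to-XGX$.

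### 5.2 The defect term

Let $\sigma$ be a concave, increasing real function on $\operatorname{int}\mathcal H^n_+$ with $\sigma\le\lambda_{\min}$. We claim that
$$
f(X)=-(X-\sigma(X)I)^2 \tag{14}
$$
is admissible. Let $\ell$ be a supergradient of $\sigma$ at $X$, which is a positive functional. Put $Z=X-\sigma(X)I\ge0$ and $W=Y-\sigma(Y)I$. Then
$$
W^2\ge Z^2+\mathcal L_Z(W-Z)\ge Z^2+\mathcal L_Z(Y-X)-2\ell(Y-X)Z.
$$
So (2) holds with $T_X=-\mathcal L_Z+2\ell(\cdot)Z$, and this operator satisfies (1).

For $\sigma=\lambda_{\min}$, the operator (14) is homogeneous of degree two, with $G=I$ and
$$
f(X)+X^2=2\lambda_{\min}(X)X-\lambda_{\min}(X)^2I.
$$
Hence the best constant in (9) lies between $2$ and $4$, and Corollary 4.5 does not extend to nonsingular $G$. The choice $\sigma(X)=1/\operatorname{tr}X^{-1}$ gives a rational operator with nonzero defect.

### 5.3 Matrices of order two

**Proposition 5.1** *There is a rational admissible operator on $\operatorname{int}\mathcal H^2_+$, homogeneous of degree two, which does not satisfy (9) for any $G$.*

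**Proof:** Let $L=\operatorname{diag}(1,0)$ and
$$
u=\frac{X_{11}}{\operatorname{tr}X},\qquad\sigma=\frac{\det X}{2\operatorname{tr}X},\qquad N=uL-\frac{u^2}{2}I,\qquad F(X)=XNX.
$$
We show that $f(X)=-X^2-(X-\sigma I)^2-\varepsilon F(X)$ is admissible for small $\varepsilon>0$. The first two terms are admissible by §5.2.

By homogeneity we may compute at $\operatorname{tr}X=1$. Primes denote derivatives in a direction $H$. Put $h=\operatorname{tr}H$, $\tilde H=H-hX$ and $M=L-uI$. Then $\operatorname{tr}(MX)=0$, $u'=\operatorname{tr}(MH)=\operatorname{tr}(M\tilde H)$, and
$$
\begin{aligned}
F'&=HNX+XNH+u'XMX,\\
F''&=2HNH+2u'(HMX+XMH)-2hu'XMX-(u')^2X^2.
\end{aligned}
$$
Let $v,w$ be orthonormal. The Cayley–Hamilton theorem gives $(XMX)[v]=-\det X\cdot M[w]$. For $H=ww^*$ we thus have $F'[v]=-\det X\cdot M[w]^2\le0$. So the derivatives of $f$ satisfy (1).

To prove concavity, put $a=\|Hv\|$ and $b=\|\tilde H\|\,X[v]^{1/2}$, using the Frobenius norm. We have $\|Xv\|^2\le X[v]\le1$ and $\det X\le X[v]$. Moreover,
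$$
|M[w]|=|\operatorname{tr}M(ww^*-X)|\le c\|Xv\|,\qquad|h|\,\|Xv\|\le a+\|\tilde H\|.
$$
These bounds give $|F''[v]|\le c(a^2+b^2)$ with an absolute constant $c$. On the other hand, $\sigma''=-\frac12\|\tilde H\|^2$ and $X-\sigma I\ge\frac12X$, whence
$$
\big(X^2+(X-\sigma I)^2\big)''[v]\ge2a^2-2\sigma''\,(X-\sigma I)[v]\ge2a^2+\tfrac12b^2.
$$
So $f$ is concave for small $\varepsilon$.

For a unit vector $y$, the matrix $f(X)$ tends to $-(2+\frac\varepsilon2|y_1|^4)yy^*$ as $X\to yy^*$. Thus (9) would force $G[y]=2+\frac\varepsilon2|y_1|^4$. The bases $e_1,e_2$ and $(e_1\pm e_2)/\sqrt2$ would then give different values for $\operatorname{tr}G$. $\square$

### 5.4 Newton steps far from the solution

The first Newton step may lead far away from the solution [4, Remark 4.7]. For the scalar function $2-e^x$, every step taken from a large $x$ has length less than one. For matrices, the steps cannot remain relatively short along an entire ray.

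**Corollary 5.2** *Let $n\ge2$ and let $f$ be admissible. Assume that $\hat X\in D_+$, $f(\hat X)>0$, $Y>0$, and $f(\hat X+t_0Y)\le0$ for some $t_0>0$. Then there are arbitrarily large $t$ such that, at $X=\hat X+tY$, the operator $T_X$ is stable and*
$$
X-T_X^{-1}f(X)\;\le\;\hat X+\frac{n+1}{n+2}\,(X-\hat X).
$$

**Proof:** The function $M(t)=f(\hat X)-f(\hat X+tY)$ is convex, and $M(t)\ge(t/t_0)M(t_0)>0$ for $t\ge t_0$. By (2), the matrix $A(t)=-T_X(tY)$ satisfies $A(t)\ge M(t)$, and $A(t)=tM'(t)$ almost everywhere. By [4, Thm. 2.7], $T_X$ is stable and $-T_X^{-1}$ is positive for $t\ge t_0$.

Suppose that $A\le(n+\frac32)M$ fails for all large $t$. Then
$$
t(\log\det M)'=\operatorname{tr}(M^{-1}A)\ge2n+\tfrac12
$$
for almost all large $t$. This contradicts $\det M(t)=O(t^{2n})$, which follows from Theorem 3.3.

Since $M(t)\ge2(n+2)f(\hat X)$ for large $t$, there are thus arbitrarily large $t$ with $-T_X(tY)\le-(n+2)f(X)$. Applying $-T_X^{-1}$ gives $T_X^{-1}f(X)\ge tY/(n+2)$. $\square$

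## A Appendix

We use four standard facts about semialgebraic sets [1], [5]: quantifier elimination, curve selection, semialgebraic choice, and the piecewise smoothness of semialgebraic functions of one variable. The use of farthest points goes back to Straszewicz [14].

**Proof of Lemma 3.2:** Let $E$ be the set of $p\in K$ for which there is $v\in V$ with $\langle p,v\rangle=0$ and $\langle y,v\rangle\ge\|y-p\|^2$ for all $y\in K$. This set is semialgebraic and consists of extreme points.

If $p$ is a point of $K$ farthest from some $z\in V$, then
$$
\|y-p\|^2\le2\langle y-p,z-p\rangle\qquad(y\in K).
$$
The right side agrees on $K$ with a linear functional of $y$, so $p\in E$. For $z=-Rw$, such a point maximizes $\langle y,w\rangle+\|y\|^2/(2R)$ over $K$. Letting $R\to\infty$, we see that $E$ and $K$ have the same support function. Hence $K=\operatorname{conv}\overline E$, and $\overline E$ contains all extreme points of $K$. By hypothesis, $E$ therefore has no isolated point.

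Let $p_0\in E$. Curve selection provides a continuous semialgebraic path $p:(0,1)\to E\setminus\{p_0\}$ with $p(\theta)\to p_0$ as $\theta\to0$. Choose corresponding vectors $v(\theta)$ semialgebraically. On some interval $(0,\varepsilon)$ both maps are $C^3$. The zero set of $p'$ is semialgebraic, and $p$ is not constant near $0$. After decreasing $\varepsilon$ we thus have $p'\ne0$, so that $(p,v)$ is a curved arc.

It follows that the arc points are dense in $E$. Their convex hull is then dense in $K$, and so it contains the relative interior $K\cap\operatorname{int}C$. $\square$
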